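# The Integrality Gap of the Set Partition Model for Minimum Convex Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for geometric partitioning problems depend on the quality of the lower bounds given by linear programming. In the Minimum Convex Partition Problem (MCPP), the convex hull of a set of $n$ points must be divided into the fewest empty convex polygons with vertices in the set. Its most successful integer programming formulation has one variable per polygon, and in experiments its relaxation comes within a few percent of the optimum.

We show that the integrality gap of this formulation is unbounded: it is $\Omega(\log n/\log\log n)$ even for points in general position. Adding degree constraints brings the gap in general position down to a constant, which we prove to be at least $2$. When collinear points are allowed, we determine the gap of the model with degree constraints up to a constant factor: it is $\Theta(n^{1/3})$.

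## 1. Introduction

Dividing a planar region into few convex pieces is a basic task in Computational Geometry. When the region is the convex hull of a point set $P$, and the pieces must have their corners in $P$ and no point of $P$ in their interiors, we obtain the Minimum Convex Partition Problem (MCPP).

Sapucaia, de Rezende and de Souza [11] solve this problem with a set partition model, which has one variable for each empty convex polygon. Cambazard and Catusse [2] independently proposed a model on the same variables. Both approaches owe their success to the linear relaxation. The relative gaps reported in [2] are below 4% on random sets of up to 110 points, and below 8% on the highly collinear sets tested there. It is natural to ask whether this strength is a property of the model or of the benchmarks. The relevant measure is the *integrality gap*, the largest possible ratio between the optimum and the value of the relaxation.

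### 1.1 Our Contribution

We analyze the set partition model with and without *degree constraints*. In general position, these require every interior point to be incident to at least three polygons. Our bounds on the gap are as follows.

| | General position | Collinear points allowed |
|---|---|---|
| Without degree constraints | $\Omega(\log n/\log\log n)$ | $\Omega(n^{1/3})$ |
| With degree constraints | supremum between $2$ and $4$ | $\Theta(n^{1/3})$ |

Our first main result, Theorem 3.3, is that the gap is unbounded in general position, the setting of [11]. Thus the degree constraints, introduced there to speed up the solver, can improve the bound by an arbitrarily large factor. The result also has a purely geometric form. The hull of a set in general position can be covered *uniformly* by empty convex polygons whose average number of corners is arbitrarily large. For a single covering of the same set, Euler's formula keeps that average below six.

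Our second main result, Theorem 5.3, is the tight bound $\Theta(n^{1/3})$ for arbitrary point sets. Every fractional solution of value $z$ that satisfies the degree constraints can be rounded to a partition with $O(z^{3/2})$ polygons, and this exponent is optimal.

We do not determine the order of the gap without degree constraints, nor the exact constant in general position.

### 1.2 Literature Review

For points in general position, Knauer and Spillner [8] gave a $\frac{30}{11}$-approximation algorithm based on a lower bound from Euler's formula. Sakai and Urrutia [10] showed that $\frac43n-2$ polygons always suffice. For arbitrary point sets, the setting of the 2020 CG:SHOP Challenge [6], Grelier [7] proved NP-hardness and gave a logarithmic approximation. He also related the MCPP to covering points by non-crossing segments, a connection we use in Section 5.

An edge-based integer program was proposed by Barboza et al. [1], and the polygon-based models appeared in [2, 11]. We are not aware of an earlier worst-case analysis of their relaxations.

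The closest work concerns minimum-weight triangulation. Yousefi and Young [12] proved that the triangle-based relaxation of Dantzig et al. [4] has constant integrality gap. Our results show that the analogous statement for the MCPP is false. The gluing procedure in Lemma 5.2 is adapted from the "blankets" of [12]. We also use the fact that uniform coverage can be expressed by one balance equation per edge, which is known for triangles [5] and underlies the model of [2].

### 1.3 Organization of the text

Section 2 presents the relaxations and three tools for handling fractional solutions. Section 3 proves that the gap is unbounded in general position. Section 4 studies the degree constraints in general position, and Section 5 treats collinear points. Section 6 lists open questions.

### 1.4 Basic Notation

Let $P$ be a finite set of points in the plane, not all on a line. We write $CH(P)$ for its convex hull and $I(P)$ for the set of its points in the interior of $CH(P)$. The set is in *general position* if no three of its points are collinear.

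All polygons are closed, convex and of positive area. A *corner* is a vertex with angle less than $\pi$, a *side* joins two consecutive corners, and $|p|$ is the number of corners of $p$. A *$P$-polygon* is a polygon with all its corners in $P$. A point of $P$ in the relative interior of a side is a *flat point* of the polygon.

A $P$-polygon is *empty* if its interior contains no point of $P$. It is *strict* if it is empty and has no flat points. The set of empty $P$-polygons is denoted by $\mathcal S(P)$.

A *convex partition* is a set of interior-disjoint members of $\mathcal S(P)$ whose union is $CH(P)$, and $\mathrm{OPT}(P)$ is the minimum size of one. A convex partition with $f$ polygons determines a connected plane graph on $P$ with minimum degree at least two. Euler's formula gives

$$\sum_{v\in P}(\deg v-2)=2f-2. \tag{1}$$

A point of $I(P)$ has degree two only if it lies on the segment between its neighbors. We also have $\mathrm{OPT}(P)\le 2|I(P)|+1$, since the interior points can be inserted one at a time, each splitting at most one polygon into at most three.

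The indicator function of $p$ is $\chi_p$. Relations between such functions are only required to hold outside finitely many lines. A *$P$-combination* is a non-negative linear combination of indicator functions of $P$-polygons, which need not be empty.

## 2. The Set Partition Model and its Relaxations

In this section, we define the two relaxations and prove the tools used later. The linear relaxation of the set partition model is

$$\min\ \sum_{p\in\mathcal S(P)}u_p\qquad\text{s.t.}\qquad \sum_{p\in\mathcal S(P)}u_p\,\chi_p=\chi_{CH(P)},\qquad u\ge 0. \tag{2}$$

The equation stands for one constraint per face of the arrangement of the segments spanned by $P$. We call a feasible $u$ a *fractional partition* and denote the optimal value by $z(P)$.

For $v\in P$, let $c_v$ be the total weight of the polygons having $v$ as a corner, and $s_v$ the total weight of those having $v$ as a flat point. The *degree constraints* are

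$$c_v+\tfrac32\,s_v\ge 3\qquad\text{for all } v\in I(P). \tag{3}$$

They hold for convex partitions, because a point that is flat in zero or one polygons is a corner of at least three or two polygons, respectively. In general position $s_v=0$, and (3) is exactly the degree constraint of [11]. We denote the optimal value of (2)–(3) by $z_{\deg}(P)$, so that $z(P)\le z_{\deg}(P)\le \mathrm{OPT}(P)$.

As a function of $n$, the integrality gap is the supremum of $\mathrm{OPT}/z$, or of $\mathrm{OPT}/z_{\deg}$, over sets of at most $n$ points.

The first lemma is a fractional version of (1). A side is *inner* if it is not contained in the boundary of $CH(P)$. Each side of a polygon $p$ is counted with weight $u_p$.

**Lemma 2.1.** *Let $u$ be a fractional partition of value $z$ that satisfies (3). Then $\sum_{v\in I(P)}c_v\le 6z-6$, and the inner sides have total weight at most $6z$.*

*Proof.* Put $\delta_v=\sum_{p\ni v}u_p\,(1-\angle_p(v)/\pi)$, where $\angle_p(v)$ is the angle of $p$ at $v$. The exterior angles of a polygon add up to $2\pi$, so $\sum_v\delta_v=2z$.

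For $v\in I(P)$, the weighted angles at $v$ add up to $2\pi$. Hence $\delta_v=c_v+s_v-2\ge c_v/3$, by (3).

For $v$ on the boundary, let $d_v=c_v+s_v\ge1$ and let $\gamma_v\le\pi$ be the angle of $CH(P)$ at $v$. Then $\delta_v=d_v-\gamma_v/\pi$, and these terms add up to at least $2$. This proves the first claim.

The inner sides ending at $v$ have weight $2c_v$ if $v\in I(P)$, and $2d_v-2$ otherwise. In both cases this is at most $6\delta_v$. Since each side has two ends, the second claim follows. ∎

The next lemma lets us ignore a few violated degree constraints when constructing examples.

**Lemma 2.2.** *Let $u$ be a fractional partition of $P$ of value $z$ that violates (3) exactly at the points of $V$. One can add one point arbitrarily close to each point of $V$ so that the resulting set $P'$ has $z_{\deg}(P')\le z+2|V|$. If $P$ is in general position, so is $P'$.*

*Proof.* For $v\in V$, choose $v'$ near $v$ and on no line spanned by the current points. The polygons containing $v'$ have total weight one. If $v'$ is close enough to $v$, they all have $v$ on their boundary.

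In each of them, join $v'$ to $v$ and to the two ends of the side through which the ray from $v$ through $v'$ leaves the polygon. This splits it into three empty polygons, so the value grows by two and $c_{v'}=3$. The sum $c_v+s_v$ was at least two, because angles are at most $\pi$, and it grows by one. The left-hand side of (3) decreases at no other point. Repeat this for every point of $V$. ∎

To build fractional partitions in general position, we will specify only their large polygons and fill the rest with triangles. Let $u$ assign non-negative weights to some strict $P_0$-polygons. An *envelope* of $u$ is a $P_0$-combination $F=\sum_Z w_Z\chi_Z$ such that

$$F\le 1\qquad\text{and}\qquad F-\sum_p u_p\chi_p\ \text{ is a $P_0$-combination.}$$

The *crossing points* of the envelope are the points outside $P_0$ at which two sides of the polygons $Z$ cross properly.

**Lemma 2.3.** *Suppose that $CH(P_0)$ has no flat points and that $u$ has an envelope with set of crossing points $X$. Then every sufficiently small perturbation of $P=P_0\cup X$ has a fractional partition of value at most*

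$$2|P|-\sum_{p\,:\,p\cap X=\emptyset}u_p\,(|p|-3).$$

*In this fractional partition, $c_v$ is at least the total $u$-weight of the polygons with corner $v$. Moreover, the polygons that meet $X$ have total $u$-weight at most $2|X|$.*

*Proof.* The sides of the polygons $Z$, subdivided at the points of $P$, form a plane graph. Extend it to a triangulation of $CH(P)$. The function $F$ is constant and at most one on each triangle, so $\chi_{CH(P)}-F$ is a $P$-combination. Hence $\chi_{CH(P)}$ is the sum of $\sum_p u_p\chi_p$ and a $P$-combination.

In this representation, keep the polygons weighted by $u$ that avoid $X$. Replace every other polygon by a triangulation that uses all points of $P$ contained in it. We obtain a fractional partition $u'$ of $P$ in which all polygons are strict and $c_v$ is as claimed. Let $h$ be the number of corners of $CH(P)$. Adding all angles gives

$$\sum_p u'_p\,(|p|-2)=2|P|-h-2. \tag{4}$$

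The value of $u'$ is therefore $2|P|-h-2-\sum_p u'_p(|p|-3)$, which yields the stated bound.

It remains to perturb. No side used by $u'$ contains a point of $P$ in its relative interior, so two sides that overlap in a segment are equal. Since the coverage is constant, each inner side bounds the same weight of polygons on its left as on its right, and each side of the hull bounds weight one. In other words, $\sum_pu'_p\,\partial p=\partial\,CH(P)$ as formal sums of directed edges, with all boundaries oriented counterclockwise.

A sufficiently small perturbation keeps every polygon convex, strict and counterclockwise, and preserves the corners of the hull. It does not affect the formal identity. Taking winding numbers in that identity gives the equation in (2) for the perturbed set.

Finally, a point of $X$ is not a corner of any polygon weighted by $u$. So each such polygon containing it covers at least half of a small disk around it. As $\sum_pu_p\chi_p\le1$, their total weight is at most two. ∎

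## 3. An Unbounded Gap in General Position

In this section, we construct point sets in which almost every point is incident to polygons of total weight close to two.

The points lie on vertical columns. A line crossing all the columns passes through one gap in each, and we join these gaps into a polygon. If the gap lengths form a sufficiently concave function of the abscissa, this polygon is convex for most lines. Since the gap lengths grow from left to right, the lines must spread out to keep the coverage at most one. We achieve this by drawing their slopes from a Cantor-like set.

### 3.1 The Point Set

Fix an integer $L\ge7$ and put

$$D=L^2,\qquad T=D^4,\qquad M=D^{21L},\qquad \theta=T^{-L}/D,\qquad \zeta=\theta/D^2 .$$

For $0\le j\le L$, *column $j$* is the vertical line at $x_j=T^j$, and its *spacing* is $g_j=D^j/M$. Note that $\zeta$ is an integer multiple of every $g_j$, and $1/D$ is an integer multiple of $\zeta$.

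For a word $a=a_1\dots a_j$ over the alphabet $\{0,\dots,D-1\}$, let

$$y(a)=D^2\sum_{i=1}^{j}a_iT^{\,j-i}.$$

Among words of equal length, $y$ increases in lexicographic order, in steps of at least $D^2$. The *stack* of $a$ consists of the points of column $j$ whose ordinates are the multiples of $g_j$ in $[y(a),\,y(a)+1+2/D]$. A *gap* is a segment between consecutive points of a stack.

Let $P_0$ consist of the stacks of all words of length at most $L$, together with the corners of a triangle containing them in its interior. Column $j$ has $D^j$ stacks and $M(1+2/D)+D^j$ points. Hence

$$LM\le |P_0|\le LM+O(M). \tag{5}$$

All implied constants in this section are absolute.

### 3.2 Polygons from Lines

For a word $a$ of length $L$, let $\mathcal L_a$ be the set of lines $y=\alpha x+\beta$ with

$$\alpha\in J_a:=\big[\,y(a)T^{-L},\ y(a)T^{-L}+\theta\,\big],\qquad \beta\in[0,1].$$

The intervals $J_a$ are pairwise disjoint. At abscissa $x_j$, such a line lies above $y(a_1\dots a_j)$ by an amount between $0$ and

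$$\frac{D^2(D-1)}{T-1}+\theta T^{j}+1\ \le\ 1+\frac2D .$$

It therefore crosses the stack of every prefix of $a$.

Let $\mu$ be the measure on $\bigcup_a\mathcal L_a$ with constant density $\rho$ in the $(\alpha,\beta)$-plane, where $\rho$ is chosen to make the total mass

$$\rho\,\theta D^L=M(1-7/D). \tag{6}$$

We disregard the lines through points of $P_0$, which have measure zero. Every other line $\ell$ crosses one gap in each column $j$, at distance $\varphi_jg_j$ from its lower end, for some $0<\varphi_j<1$. Let $p(\ell)$ be the union of the $L$ trapezoids that join the gaps of $\ell$ in consecutive columns. We call $\ell$ *good* if $2/D\le\varphi_j\le1-2/D$ for all $0<j<L$.

**Lemma 3.1.** *The good lines have measure at least $M(1-7/D)(1-4/L)$. If $\ell$ is good, then $p(\ell)$ is a strict $P_0$-polygon with $2L+2$ corners.*

*Proof.* Fix $\alpha$ and let $\beta$ be uniform in $[0,1]$. Each $\varphi_j$ is then uniform, since $1/g_j$ is an integer. So the fraction of lines that are not good is at most $4L/D=4/L$.

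Let $\ell$ be good and $0<j<L$. The lower end of its gap in column $j$ is at least $2g_j/D$ below $\ell$. Now consider the segment joining the lower ends of its gaps in columns $j-1$ and $j+1$. Since $(x_j-x_{j-1})/(x_{j+1}-x_{j-1})=1/(T+1)$, the distance of this segment below $\ell$ at abscissa $x_j$ is less than

$$g_{j-1}+g_{j+1}/T\le 2g_j/D .$$

Thus the lower boundary of $p(\ell)$ has a convex corner in column $j$. The upper boundary is symmetric. Finally, $p(\ell)$ meets each column in exactly one gap, so it contains no other point of $P_0$. ∎

We give each polygon $p$ the weight $u_p=\mu\{\ell \text{ good}: p(\ell)=p\}$.

### 3.3 The Envelope

The sides of the polygons $p(\ell)$ cross far too often for us to add all their crossings as points. The next lemma groups the trapezoids into much larger ones that have few distinct sides.

**Lemma 3.2.** *The weights $u$ have an envelope with at most $D^{20L}$ crossing points.*

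*Proof.* Fix $0\le j<L$, and write $g=g_j$, $g'=g_{j+1}=Dg$ and $\lambda=x_{j+1}-x_j\ge1$. A *cell* is a trapezoid with vertical sides $[kg,(k+1)g]$ in column $j$ and $[k'g',(k'+1)g']$ in column $j+1$, for integers $k$ and $k'$. Its *offset* is $k'-k$.

The lines crossing both vertical sides of a cell occupy area $gg'/\lambda$ in the $(\alpha,\beta)$-plane. Their measure is therefore at most

$$w_j=\rho\,gg'/\lambda .$$

*Construction.* The cells of a given offset $\sigma$ tile the slab between the two columns. For a word $a$ of length $L$, consider the cells of offset $\sigma$ that occur in $p(\ell)$ for some $\ell\in\mathcal L_a$. If there are any, let $Y(j,a,\sigma)$ be the union of the lowest of them, the highest of them, and all cells of offset $\sigma$ in between. This is a trapezoid with its corners in the stacks of $a_1\dots a_j$ and $a_1\dots a_{j+1}$.

Move its lower corners down, and its upper corners up, to the nearest multiples of $\zeta$. Call the result $Z(j,a,\sigma)$. Its corners belong to the same two stacks, because the ends of the stacks are multiples of $\zeta$. Define

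$$F=\sum_{j,a,\sigma}w_j\,\chi_{Z(j,a,\sigma)} .$$

Each $Z(j,a,\sigma)$ is tiled by the cells of $Y(j,a,\sigma)$ and at most two further $P_0$-polygons. The good lines of $\mathcal L_a$ put weight at most $w_j$ on each cell. Hence $F-\sum_pu_p\chi_p$ is a $P_0$-combination.

*Crossing points.* Only non-vertical sides can cross properly. There are fewer than $2D^L$ pairs of stacks joined by trapezoids, and each stack contains at most $2/\zeta$ multiples of $\zeta$. So the number of distinct non-vertical sides is at most

$$2D^L(2/\zeta)^2=8D^{9L+6}\le D^{10L}.$$

They have at most $D^{20L}$ crossings.

*The contribution of one word.* It remains to prove $F\le1$. Let $q=(x,y)$, where $x=x_j+t\lambda$ and $0<t<1$. Put $\hat g=(1-t)g+tg'$.

Suppose that $q\in Z(j,a,\sigma)$. Then $Y(j,a,\sigma)$ contains a point $(x,\tilde y)$ with $|\tilde y-y|\le\zeta$. Each of the two non-vertical sides of $Y(j,a,\sigma)$ has the following properties:

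- its ordinates $h$ and $h'$ in the two columns satisfy $h'/g'-h/g=\sigma$;
- its slope is within $g'/\lambda\le\zeta$ of $J_a$.

Both properties pass to convex combinations of the two sides, and one such combination contains $(x,\tilde y)$. If its slope is $\alpha$, then $h=\tilde y-\alpha t\lambda$ and $h'=\tilde y+\alpha(1-t)\lambda$. Therefore

$$\sigma=\tilde y\Big(\frac1{g'}-\frac1g\Big)+\alpha\,\frac{\lambda\hat g}{gg'} .$$

For fixed $q$ and $a$, the number of possible integers $\sigma$ is thus at most

$$1+\frac{2\zeta}{g}+(\theta+2\zeta)\frac{\lambda\hat g}{gg'} .$$

Multiply by $w_j$, and use $\lambda\ge1$, $g\le\hat g$, $g'\le\zeta$ and $g'\le D\hat g$. By (6), the word $a$ contributes to $F(q)$ at most

$$\rho\,\hat g\,(\theta+3\zeta+2D\zeta)\ \le\ \rho\,\theta\,\hat g\Big(1+\frac5D\Big)\ =\ \Big(1-\frac7D\Big)\Big(1+\frac5D\Big)\frac{M\hat g}{D^{L}} . \tag{7}$$

*The number of contributing words.* If $a$ contributes to $F(q)$, then $y$ lies in the interval of length $1+2/D<2$ that starts at

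$$(1-t)\,y(a_1\dots a_j)+t\,y(a_1\dots a_{j+1}).$$

These starting points differ by at least $D^2$ for words with different prefixes of length $j$. They differ by at least $tD^2$ for words with different prefixes of length $j+1$. There are two cases.

- If $t\ge2/D^2$, at most $D^{L-j-1}$ words contribute, and $M\hat g\le D^{j+1}$.
- If $t<2/D^2$, at most $D^{L-j}$ words contribute, and $M\hat g\le D^j(1+2/D)$.

In both cases, (7) gives $F(q)\le(1-7/D)(1+5/D)(1+2/D)\le1$. ∎

We can now prove the first main result.

**Theorem 3.3.** *For point sets in general position, the integrality gap of (2) is $\Omega(\log n/\log\log n)$.*

*Proof.* Apply Lemma 2.3 to the envelope of Lemma 3.2, and let $P$ be a sufficiently small perturbation of $P_0\cup X$ into general position. Since $L|X|\le M$, inequality (5) gives $LM\le|P|\le LM+O(M)$. By Lemmas 2.3 and 3.1,

$$z(P)\ \le\ 2|P|-(2L-1)\Big(M\big(1-\tfrac7D\big)\big(1-\tfrac4L\big)-2|X|\Big)\ =\ O(M).$$

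On the other hand, all but three points of $P$ are interior, and they have degree at least three in any convex partition. By (1), $\mathrm{OPT}(P)\ge(|P|-1)/2$.

The ratio is therefore $\Omega(L)$. As $|P|=L^{O(L)}$, we may take $L=\Theta(\log n/\log\log n)$. ∎

An optimal solution of (2) can be chosen rational. Clearing denominators and using (4), we obtain the following statement.

**Corollary 3.3.1.** *For every $k$, there are a set $P$ in general position with a triangular hull, an integer $N\geq 1$, and a multiset of empty $P$-polygons with more than $k$ corners on average that covers almost every point of $CH(P)$ exactly $N$ times.*

## 4. Degree Constraints in General Position

The solutions of Section 3 are cut off by (3). In this section, we show that the strengthened relaxation has a constant gap, but can still miss half of the optimum.

The construction uses short convex arcs. Edges can be saved by joining two arcs that face each other. We arrange the arcs so that almost all such connections cross, while a fractional partition can use each of them with weight $1/2$.

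**Theorem 4.1.** *Over all point sets in general position, the supremum of $\mathrm{OPT}(P)/z_{\deg}(P)$ is at least $2$ and at most $4$.*

*Proof.* In general position, (3) says that $c_v\ge3$. Lemma 2.1 then gives $z_{\deg}(P)\ge|I(P)|/2+1$. Since $\mathrm{OPT}(P)\le2|I(P)|+1$, the upper bound follows.

*Construction.* Let $k=2m+1\ge5$, and let $a_0,\dots,a_{k-1}$ be the corners of a regular $k$-gon centered at the origin, with indices taken modulo $k$. Let $\ell_i$ be the line through $a_i$ and the midpoint of $a_{i+m+1}a_{i+m+2}$. Let $H_i$ be the open half-plane bounded by $\ell_i$ that contains $a_{i+1},\dots,a_{i+m+1}$. Then

$$a_j\in H_i\ \text{ and }\ a_i\in H_j\quad\Longleftrightarrow\quad j=i\pm m. \tag{8}$$

Any two of the diagonals $a_ia_{i+m}$ cross or share an endpoint. No point lies on three of them, since they are all tangent to one circle.

Let $b_i$ be the point of $\ell_i$ inside the $k$-gon at a small distance $\varepsilon$ from $a_i$. By (8), the segments $a_ib_i$ and $a_{i+m}b_{i+m}$ are opposite sides of a convex quadrilateral $Z_i$. For small $\varepsilon$, no point lies in three of these quadrilaterals.

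Place $M\ge3$ equally spaced points on $a_ib_i$, including its ends. Move the $M-2$ *middle* points very slightly into $H_i$, so that all $M$ points are corners of their convex hull. Call this set $C_i$, and let $P_0=\bigcup_iC_i$.

*A fractional partition.* Give weight $1$ to each polygon $CH(C_i)$. Joining the points of $C_i$ and $C_{i+m}$ in order divides the part of $Z_i$ between the two arcs into $M-1$ strict quadrilaterals. Give each of them weight $1/2$.

Each $CH(C_i)$ lies in both $Z_i$ and $Z_{i-m}$, so the total coverage is $\frac12\sum_i\chi_{Z_i}\le1$. This function is an envelope, and its set $X$ of crossing points has size $O(k^2)$.

Define the *$i$-depth* of a point $q$ as $\langle a_i-q,a_i\rangle$. It increases along $C_i$ from $a_i$ to $b_i$. For small $\varepsilon$, the only quadrilaterals near $a_i$ are $Z_i$ and $Z_{i-m}$. Any crossing of their sides near $a_i$ lies on a side that leaves $b_i$ towards another arc. Hence every point of $(P_0\cup X)\setminus C_i$ has larger $i$-depth than $b_i$. In particular, $X$ avoids $CH(C_i)$.

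After a small perturbation into general position, Lemma 2.3 gives a fractional partition of value at most

$$2kM-k(M-3)-\tfrac12k(M-1)+O(k^2)=\tfrac12kM+O(k^2).$$

Every middle point has $c_v\ge1+4\cdot\frac12=3$. We apply Lemma 2.2 to those of the remaining $O(k^2)$ interior points that violate (3). The resulting set $P$ has

$$|P|=kM+O(k^2)\qquad\text{and}\qquad z_{\deg}(P)\le \tfrac12kM+O(k^2).$$

Every point of $P\setminus C_i$ still has larger $i$-depth than all middle points of $C_i$.

*Integral partitions.* In a convex partition of $P$, an interior point has a neighbor strictly on each side of every line through it. We use this to let each middle point $v\in C_i$ select two edges.

The first edge leads to a point of smaller $i$-depth, which must belong to $C_i$. These $k(M-2)$ edges are distinct.

The second edge leads to a point strictly beyond a line supporting $CH(C_i)$ at $v$, so it leaves $C_i$. Since the arc is nearly straight, this line is close to $\ell_i$, and the edge can end in $C_j$ only if $a_j\in H_i$. By (8), an edge selected by both of its ends joins some pair $C_i,C_{i+m}$.

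Edges belonging to two disjoint pairs cross, so at most two pairs occur. By planarity, each pair accounts for at most $6M$ edges. The partition therefore has at least $2k(M-2)-12M$ edges, and hence at least $(k-12)M-O(k^2)$ polygons.

Letting $M$ and then $k$ tend to infinity proves the lower bound. ∎

For sets with $o(n)$ points on the hull, the bound $\frac43n-2$ of [10] improves the constant $4$ to $8/3+o(1)$.

## 5. Point Sets with Collinear Points

In this section, we drop the assumption of general position and determine the order of the gap of (2)–(3).

### 5.1 Lower Bound

We superpose many nearly coincident copies of a line arrangement with many triangular faces. A convex partition pays for every triangle in every copy. A fractional partition pays for the faces of the arrangement only once.

**Lemma 5.1.** *For every $K\ge2$, there is a set $P$ of $O(K^3)$ points with $z_{\deg}(P)=O(K^2)$ and $\mathrm{OPT}(P)\ge K^3/6$.*

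*Proof.* The *base lines* are $x=i$ and $y=i$ for integers $0\le i<K$, and $x+y=i+\frac12$ for integers $0\le i\le2K-2$. No three of them are concurrent. Fix a square containing all their crossings in its interior.

Replace each base line by $K$ distinct parallel lines very close to it, called *wires* and numbered $1,\dots,K$. The part of the square between the two outermost wires is the *band* of the base line. We take the bands so thin that no point lies in three of them. A *node* is a crossing of two wires with the same number.

We choose the positions of the wires generically, so that three nodes are collinear only if they lie on one wire. To see that this is possible, take three nodes with no common wire. Either they are the corners of a triangle of wires, or one of them lies on a wire that contains neither of the others. In the second case, translating this wire moves the node along its second wire, which is not the line through the other two nodes. So collinearity never holds identically.

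Let $P_0$ consist of the nodes, the corners of the square, the points where wires meet its boundary, and all crossings between outermost wires of bands. Then $|P_0|=O(K^3)$.

*A fractional partition.* The wires cut each band into $K-1$ strips. Give each strip weight $1/2$. The outermost wires cut the square into $O(K^2)$ convex regions. Give a region weight $1$, $1/2$ or $0$ according as it lies in zero, one or two bands. The total coverage is one, and the total weight is $O(K^2)$.

Every point of $I(P_0)$ lies in exactly two bands, and on a wire of each. Hence all polygons of positive weight are empty.

A node that is on no outermost wire has $s_v=2$, and so satisfies (3). There are only $O(K^2)$ other interior points. Lemma 2.2 gives a set $P\supseteq P_0$ of size $O(K^3)$ with $z_{\deg}(P)=O(K^2)$.

*Integral partitions.* Consider a convex partition of $P$ with $f$ polygons. Its edges that are not on the boundary of the square form straight paths whose ends have degree at least three and whose other points have degree two. We call these paths *links*. By (1), the degrees that are at least three add up to at most $6f$, so there are at most $3f$ links.

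Call a node *passed* if it lies on a link strictly between two other nodes. Every node lies on a link, so at most $6f$ nodes are not passed. A passed node has degree two. Its link contains three nodes, so it runs along a wire and includes the two neighboring nodes on that wire.

For $0\le i,j<K$ and $1\le t\le K$, consider the wires numbered $t$ of the base lines $x=i$, $y=j$ and $x+y=i+j+\frac12$. They bound a triangle whose three nodes are pairwise neighbors on these wires.

Suppose that all three nodes are passed. Each is passed along exactly one of its two sides. If a node is passed along a side, then the node at the other end has an edge along that side, so it is passed along the same side. This would divide the three nodes into pairs, which is impossible.

The $K^3$ triangles have no nodes in common, and each has a node that is not passed. Therefore $6f\ge K^3$. ∎

### 5.2 Rounding

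For the upper bound, we divide the hull into regions that contain little corner weight, and round separately in each region. A *chord* of an open convex set $\Delta$ is a non-empty intersection of $\Delta$ with a line.

**Lemma 5.2.** *Let $u$ be a fractional partition of $P$, and let $\Delta\subseteq CH(P)$ be open and convex. Suppose that $\sum_{v\in P\cap\Delta}c_v\le1/4$ and that the sides meeting $\Delta$ have total weight $W$. Then $P\cap\Delta$ can be covered by at most $2W$ pairwise disjoint chords of $\Delta$.*

*Proof.* We consider only polygons of positive weight that meet $\Delta$. Call such a polygon *clean* if it has no corner in $\Delta$. The sides of a clean polygon $p$ meet $\Delta$ in pairwise disjoint chords, and $\Delta\setminus p$ is the disjoint union of the *caps* that these chords cut off.

Fix a point $o\in\Delta$ on no line spanned by $P$. If a clean polygon does not contain $o$, its *entry* is the chord whose cap contains $o$. All other chords of a clean polygon are its *exits*.

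On each chord $e$ that lies on a line spanned by $P$, fix a point $m_e\notin P$ on no other such line. Consider the polygons with a side through $m_e$. Since the coverage is constant, those on the same side of $e$ as $o$ have the same total weight $W_e$ as those on the far side.

*The procedure.* Select a polygon $p$ containing $o$, with probability $u_p$. Whenever a clean polygon is selected, *process* each of its exits $e$ as follows. Select a polygon $p$ on the far side of $e$ with a side through $m_e$, with probability $u_p/W_e$. If a selected polygon is not clean, we do not continue from it, and we say that the run *fails*.

A clean polygon selected at $e$ has $e$ as its entry, and the caps of its exits are disjoint proper subsets of the cap beyond $e$. So the procedure terminates and processes each chord at most once. If the run does not fail, the selected polygons tile $\Delta$. They are empty, so their entries are pairwise disjoint chords that cover $P\cap\Delta$.

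*Probabilities.* We claim that each chord $e$ is processed with probability at most $W_e$, and each clean polygon $p$ is selected with probability at most $u_p$. The second statement is clear if $o\in p$.

We now use induction on the chords, in order of decreasing area of the cap beyond them. A chord $e$ is processed only if a clean polygon with exit $e$ is selected. These polygons have total weight at most $W_e$, and each contains $o$ or has an entry that precedes $e$. This proves the bound for $e$. A clean polygon $p$ with entry $e$ is then selected with probability at most $W_e\cdot u_p/W_e=u_p$.

Next, let $p$ have $r\ge1$ corners in $\Delta$. If $o\in p$, it can be selected only at the start. Otherwise it can be selected only across a *front side*, that is, a side that meets $\Delta$ and whose line separates $p$ from $o$.

If some front side contains a whole chord, then every segment from $o$ to $p\cap\Delta$ enters $p$ through that chord, and there is no other front side. If not, every front side has an end in $\Delta$. In all cases, $p$ can be selected in at most $2r$ ways, each of probability at most $u_p$. The run therefore fails with probability at most

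$$2\sum_{v\in P\cap\Delta}c_v\le\tfrac12 .$$

The expected number of entries of selected clean polygons is at most $W$. Conditioned on the run not failing, it is at most $2W$. ∎

We also need the weighted cutting lemma [3, 9]. *For any finite set of lines with non-negative weights of total $W$, and any $r\ge1$, the plane can be subdivided into $O(r^2)$ possibly unbounded triangles such that the lines meeting the interior of each triangle have total weight at most $W/r$.*

**Theorem 5.3.** *Every point set satisfies $\mathrm{OPT}(P)=O\big(z_{\deg}(P)^{3/2}\big)$. Over arbitrary point sets, the integrality gap of (2)–(3) is $\Theta(n^{1/3})$.*

*Proof.* Let $u$ be an optimal solution of (2)–(3), with value $z\ge1$. We may assume that $I(P)\neq\emptyset$.

By Lemma 2.1, the lines supporting the inner sides have total weight at most $6z$. The cutting lemma with $r=\sqrt z$ gives $O(z)$ triangles, each crossed by lines of weight at most $6\sqrt z$.

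Give each $v\in I(P)$ the mass $c_v$. Sweep each triangle with a vertical line. Cut the triangle along this line whenever the mass met in its interior since the previous cut, including the mass on the line, exceeds $1/4$. By Lemma 2.1, there are at most $24z$ cuts. We obtain $O(z)$ convex pieces, each with a bounded number of sides and with mass at most $1/4$ in its interior.

Apply Lemma 5.2 to the interior of the intersection of each piece with $CH(P)$. Take the resulting chords together with the sides of the pieces, clipped to $CH(P)$. These are $O(z^{3/2})$ segments that cover $I(P)$ and have no proper crossings. Subdivided at their endpoints, they form a plane graph with $O(z^{3/2})$ vertices and edges.

Replace each edge by the smallest segment containing the points of $I(P)$ in its relative interior, if there are any. Keep the vertices that belong to $I(P)$ as one-point segments. We obtain $m=O(z^{3/2})$ pairwise disjoint segments that cover $I(P)$ and have their endpoints in $I(P)$.

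As in [7], we now turn this cover into a partition. Each endpoint lies in a triangle spanned by corners of $CH(P)$. Let $R$ be the convex hull of these triangles, which has at most $6m$ corners. Triangulate $R$ using only its corners and the endpoints of the segments, with the segments as edges.

The $O(m)$ triangles, together with the at most $6m$ parts of $CH(P)$ cut off by the sides of $R$, are empty and form a convex partition. Hence $\mathrm{OPT}(P)=O(z^{3/2})$.

Since also $\mathrm{OPT}(P)\le2n$, we get

$$\frac{\mathrm{OPT}(P)}{z}\le\min\Big\{O(\sqrt z),\ \frac{2n}{z}\Big\}=O(n^{1/3}).$$

Lemma 5.1 with $K=\Theta(n^{1/3})$ gives the matching lower bound. ∎

As $z(P)\le z_{\deg}(P)$, the lower bound $\Omega(n^{1/3})$ also holds for (2) alone.

## 6. Conclusions

We have shown that the small gaps observed for the set partition model do not persist in the worst case. In general position, the gap is unbounded without degree constraints and is a constant between $2$ and $4$ with them. When collinear points are allowed, the gap with degree constraints is $\Theta(n^{1/3})$.

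It remains open to find the order of the gap without degree constraints, and the exact constant in Theorem 4.1. Our examples also bear on the search for further cuts proposed in [11]. The solution in Lemma 5.1 gives total weight $3/2$ to three pairwise overlapping strips, so it violates the clique inequalities tried in [2]. It would be interesting to know whether these inequalities reduce the gap to a polylogarithmic one.
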